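\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage[a4paper, hcentering]{geometry}
\usepackage{amsthm, mathtools, amssymb}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\sign}{sign}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\nd}{\mathsf{d\mkern-1.0mu{l}}}

\numberwithin{equation}{section}
\theoremstyle{plain}
  \newtheorem{theorem}{Theorem}[section]
  \newtheorem{corollary}[theorem]{Corollary}
  \newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
  \newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
  \newtheorem{remark}[theorem]{Remark}

\title{\textbf{Concentration of Random Scenario Trees}\\ A Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
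Pflug and Pichler recently bounded the probability that a randomly sampled scenario tree is far, in nested distance, from the process it approximates. Their proof applies the concentration theorem of Bolley, Guillin and Villani at every node and takes union bounds over nodes and stages.

We give a short proof that needs neither a concentration theorem nor these union bounds. At a single node we count the sample points in the cubes of one infinite grid. Jensen's inequality then carries the estimate to the whole tree. The result is slightly stronger, since the logarithms of the numbers of nodes and stages disappear from the branching condition. We also determine when the concentration constant in the statement exists: a Gaussian moment suffices for the distance of order one, but not for higher orders.
\end{abstract}

\noindent\textbf{Classification:} 90C15, 60E15, 49Q22

\section{Introduction and Mathematical Setting}
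The nested distance of \citet{Pflug2009} measures what is lost when a scenario tree stands in for a stochastic process. Bounding this loss by the errors in the conditional distributions goes back to \citet{MirkovPflug}. The same principle underlies the statistical results of \citet{BBBW}, and \citet{HeYuan} study the mean error of recursively sampled trees for diffusions.

The main theorem of \citet[Theorem~2.2]{PP} is a tail bound for sampled trees. Let $P$ be the law of a process with $T$ stages of dimensions $m_1,\dots,m_T$, whose kernels are Lipschitz and have a uniform Gaussian moment. Let $\tilde P$ be the tree in which every node at stage $t-1$ receives $n_t$ independently sampled children, and put $N_t=n_1\cdots n_t$, $N_0=1$. The theorem states, for $r\in[1,2)$, $m_t'>m_t$, $e_t>0$ and $\eta\in(0,1)$, that the conditions
\begin{align}
  n_t&\ge \frac{\log N_{t-1}+\log(T/\eta)}{c\,e_t^2},\label{eq:first}\\
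  n_t&\ge n_0\max\bigl(1,e_t^{-(m_t'+2)}\bigr)\label{eq:second}
\end{align}
for $t=1,\dots,T$ imply
\begin{equation}\label{eq:PP}
  \PP\Bigl(\nd_r(P,\tilde P)>\sum_{t=1}^T e_tK_t\Bigr)\le\eta .
\end{equation}
Here $K_t$ is a product of Lipschitz constants, $n_0$ is a sufficiently large constant, and $c$ is a concentration constant for the empirical measures of the kernels.

The difficulty of the original proof lies in the theorem of \citet{BGV}, which is invoked at each node. That theorem is proved by truncating the measure and the sample to a ball, covering the space of probability measures on the ball, applying a quantitative Sanov bound, and optimizing the parameters. A second known route tensorizes a transport inequality \citep{GozlanLeonard} and estimates the mean error separately. \citet{Boissard} follows it for $r=1$ by covering a class of Lipschitz functions. \citet[Corollary~2.13 and Remark~2.17]{Junne} follows it in dimensions above $2r$ by covering estimates on annuli, and there obtains a better threshold than~\eqref{eq:second}.

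This paper proves~\eqref{eq:PP} directly, by one argument for all dimensions and all orders in question. It rests on two observations. First, the method of types works on an \emph{infinite} grid of equal cubes, because remote cubes are rarely occupied. All cubes are small, so the discretization error is bounded with certainty and there is no tail to truncate. Second, the nested distance is bounded by an \emph{average} of the errors at the nodes, and a bound on exponential moments passes to averages without loss. From transport theory we use only the triangle inequality and the existence and measurable choice of optimal couplings.

The constant $c$ needs a comment. \citet[Theorem~2.1]{PP} quote the theorem of Bolley, Guillin and Villani under a Gaussian moment with parameter~$\alpha$, and for every $c<\alpha$. The original assumes a transport--entropy inequality and takes $c$ from that inequality. With the quoted range of~$c$, the implication above is false in general, and for $r>1$ there may be no valid $c>0$ at all (Remark~\ref{rem:counter}). We therefore define the constant through the transport--entropy inequality. No case in which the quoted concentration bound is valid is lost, because that bound implies the inequality (Proposition~\ref{prop:nec}). For $r=1$ the Gaussian moment supplies a constant (Proposition~\ref{prop:moment}). For $r>1$ we also prove what remains true under the Gaussian moment alone (Corollary~\ref{cor:moment}).
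\bigskip

The rest of this section fixes the notation and proves the averaged bound (Proposition~\ref{prop:average}). Section~\ref{sec:random} gives the counting estimate (Proposition~\ref{prop:count}) and the main result (Theorem~\ref{thm:main}). These three statements make up the proof. Sections~\ref{sec:constant} and~\ref{sec:moment} examine the hypothesis on~$c$.

\subsection{Wasserstein distance and entropy}
Throughout, $|\cdot|$ is the Euclidean norm and $r\in[1,2)$.

\begin{definition}[Wasserstein distance, relative entropy]
For probability measures $\mu$ and $\nu$ on $\R^m$,
\[
  w_r(\mu,\nu)\coloneqq\inf_\pi\Bigl(\iint|x-y|^r\,\pi(\mathrm dx,\mathrm dy)\Bigr)^{1/r},
\]
where $\pi$ runs through the couplings of $\mu$ and $\nu$. The relative entropy is $H(\nu\mid\mu)\coloneqq\int f\log f\,\mathrm d\mu$ if $\nu$ has a density $f$ with respect to $\mu$, and $+\infty$ otherwise.
\end{definition}

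The distance $w_r$ satisfies the triangle inequality. For a continuous nonnegative cost on a product of Polish spaces, optimal couplings exist, and they can be chosen measurably in any parameter on which the marginals depend measurably \citep[Theorem~4.1, Corollary~5.22 and Chapter~6]{Villani}.

\subsection{Processes and scenario trees}
Let $\Xi_t=\R^{m_t}$ and $\Xi_{:t}=\Xi_1\times\dots\times\Xi_t$. The space $\Xi_{:0}$ is a single point, the common root of all processes and trees. The path space $\Xi_{:T}$ carries the metric $d(x,y)=\sum_t|x_t-y_t|$. A law $P$ on it is described by Borel kernels $P_t(\,\cdot\mid x)$, $x\in\Xi_{:t-1}$.

\begin{definition}[Nested distance]
A pair of processes $(X,Y)$ is \emph{feasible} for $P$ and $\tilde P$ if, for each $t$ and conditionally on $(X_{:t-1},Y_{:t-1})$, the variable $X_t$ has law $P_t(\,\cdot\mid X_{:t-1})$ and $Y_t$ has law $\tilde P_t(\,\cdot\mid Y_{:t-1})$. The nested distance $\nd_r(P,\tilde P)$ is the infimum of $\bigl(\E d(X,Y)^r\bigr)^{1/r}$ over feasible pairs.
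\end{definition}

Histories are compared by continuous costs $D_t\colon\Xi_{:t}\times\Xi_{:t}\to[0,\infty)$ with $D_0=0$, $D_T=d$ and
\begin{equation}\label{eq:triangle}
  D_t\bigl(u,(y,z')\bigr)\le D_t\bigl(u,(y,z)\bigr)+|z-z'|,
  \qquad u\in\Xi_{:t},\ y\in\Xi_{:t-1},\ z,z'\in\Xi_t .
\end{equation}
The Lipschitz condition on $P$ is that, for all $t$ and all $x,y\in\Xi_{:t-1}$,
\begin{equation}\label{eq:Lip}
  \inf_\pi\Bigl(\iint D_t\bigl((x,z),(y,z')\bigr)^r\,\pi(\mathrm dz,\mathrm dz')\Bigr)^{1/r}\le\kappa_t\,D_{t-1}(x,y),\tag{Lip}
\end{equation}
where $\pi$ couples $P_t(\,\cdot\mid x)$ and $P_t(\,\cdot\mid y)$, and $\kappa_t\ge0$. We set $K_t\coloneqq\prod_{j>t}\kappa_j$, so that $K_T=1$.

\begin{remark}
\citet{PP} leave the ground cost of their Lipschitz condition implicit. In~\eqref{eq:Lip} the cost and the index of $\kappa_t$ are those of their Theorem~1.6, from which $K_t$ arises, and \eqref{eq:triangle} is the triangle inequality needed in their Proposition~1.10. The standard example is $D_t(x,y)=\sum_{j\le t}|x_j-y_j|$. In this case $w_r\bigl(P_t(\,\cdot\mid x),P_t(\,\cdot\mid y)\bigr)\le\ell_tD_{t-1}(x,y)$ implies~\eqref{eq:Lip} with $\kappa_t=1+\ell_t$. The summand~$1$ is needed: independent stages have $\ell_t=0$, but their early errors still count.
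\end{remark}

A tree with branching $(n_1,\dots,n_T)$ has a set $V_t$ of $N_t$ nodes at stage~$t$. Every $v\in V_t$ carries a history $y_v\in\Xi_{:t}$, which extends the history of its parent by one value. The law $\tilde P$ of the tree is that of the history of a uniformly chosen leaf. For $v\in V_{t-1}$, let $\tilde\mu_v$ be the empirical measure of the values at the $n_t$ children of~$v$, and put
\[
  \mu_v\coloneqq P_t(\,\cdot\mid y_v),\qquad \mathcal E_v\coloneqq w_r(\mu_v,\tilde\mu_v).
\]

The next bound comes from the usual stage-wise coupling, as in \citet[Theorem~1.6]{PP}. We keep the mean of the errors in place of their maximum, as \citet[Lemma~3.1]{BBBW} do for $r=1$.

\begin{proposition}[Averaged error bound]\label{prop:average}
Under~\eqref{eq:Lip}, every tree satisfies
\[
  \nd_r(P,\tilde P)\le\sum_{t=1}^TK_t\,\bar{\mathcal E}_t,
  \qquad\text{where}\quad
  \bar{\mathcal E}_t\coloneqq\Bigl(\frac1{N_{t-1}}\sum_{v\in V_{t-1}}\mathcal E_v^r\Bigr)^{1/r}.
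\]
\end{proposition}

\begin{proof}
The kernel $\tilde P_t(\,\cdot\mid y)$ is the mean of $\tilde\mu_v$ over the nodes $v\in V_{t-1}$ with $y_v=y$. Let $\rho_y$ be the mean, over the same nodes, of optimal couplings of $\mu_v$ and $\tilde\mu_v$. It couples $P_t(\,\cdot\mid y)$ and $\tilde P_t(\,\cdot\mid y)$.

Given $(X_{:t-1},Y_{:t-1})=(x,y)$, draw $(X_t,Z_t)$ from a measurably chosen optimal coupling in~\eqref{eq:Lip}. Then draw $Y_t$ from $\rho_y$ conditioned on its first coordinate being~$Z_t$. The pair $(X,Y)$ is feasible. In particular $Y_{:t-1}$ is distributed as the history of a uniform node in $V_{t-1}$, so that $\E|Z_t-Y_t|^r=\bar{\mathcal E}_t^{\,r}$. By~\eqref{eq:triangle}, Minkowski's inequality and~\eqref{eq:Lip},
\[
  I_t\coloneqq\bigl\|D_t(X_{:t},Y_{:t})\bigr\|_{L^r}
  \le\bigl\|D_t\bigl(X_{:t},(Y_{:t-1},Z_t)\bigr)\bigr\|_{L^r}+\bar{\mathcal E}_t
  \le\kappa_tI_{t-1}+\bar{\mathcal E}_t .
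\]
The claim follows, as $I_0=0$ and $\nd_r(P,\tilde P)\le I_T$.
\end{proof}

\section{Random trees}\label{sec:random}
From now on the tree is random. Given its first $t-1$ stages, the values at the children of each $v\in V_{t-1}$ are $n_t$ independent draws from~$\mu_v$. The symbols $\PP$ and $\E$ refer to this sampling.

We begin with a single node. Inequality~\eqref{eq:type1} below is the basic estimate of the method of types \citep[Section~11.1]{CoverThomas}, and its use on finite partitions is a classical way to Sanov's theorem (see \citealp{Csiszar}). One normally multiplies it by the number of types, which is infinite on our grid. Inequality~\eqref{eq:type2} takes the place of that count.

\begin{proposition}[Counting on an infinite grid]\label{prop:count}
Let $\mu$ be a probability measure on $\R^m$ with $\int\exp(\alpha|x|^2)\,\mu(\mathrm dx)\le A$, where $\alpha>0$. Let $\tilde\mu$ be the empirical measure of $n\ge2$ independent draws from~$\mu$. For $s\in(0,1)$ and $\varepsilon>0$ there is a probability measure $\nu$, depending on the sample, such that $w_r(\nu,\tilde\mu)\le s\varepsilon$ almost surely and
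\begin{equation}\label{eq:count}
  \log\E\exp\bigl((1-s)\,nH(\nu\mid\mu)\bigr)\le C\,n^s\log(n+1)\max(1,\varepsilon^{-m}).
\end{equation}
The constant $C$ depends only on $s$, $m$, $\alpha$ and $A$.
\end{proposition}

\begin{proof}
Partition $\R^m$ into the half-open cubes $B_j$ of the lattice $h\mathbb Z^m$, where $h=s\varepsilon/\sqrt m$. Put $p_j=\mu(B_j)$ and discard the cubes with $p_j=0$. If $k_j$ sample points fall into $B_j$, set
\[
  \nu\coloneqq\sum_j\frac{k_j}n\,\mu(\,\cdot\mid B_j),
  \qquad\text{so that}\qquad
  H(\nu\mid\mu)=H_k\coloneqq\sum_j\frac{k_j}n\log\frac{k_j}{np_j}.
\]
The measures $\nu$ and $\tilde\mu$ give the same mass to each cube, and the cubes have diameter $s\varepsilon$. Hence $w_r(\nu,\tilde\mu)\le s\varepsilon$.

The probability $q(k)=n!\prod_jp_j^{k_j}/k_j!$ of the count vector $k=(k_j)$ satisfies
\begin{align}
  q(k)&\le\exp(-nH_k),\label{eq:type1}\\
  q(k)&\le\prod_j\min(1,np_j)^{k_j}.\label{eq:type2}
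\end{align}
Indeed, $q(k)\exp(nH_k)=n!\prod_j(k_j/n)^{k_j}/k_j!$ is again a multinomial probability, which gives~\eqref{eq:type1}. For~\eqref{eq:type2}, let $J=\{j\colon np_j<1\}$. There are at most $\prod_{j\in J}n^{k_j}$ ways to choose which draws fall into each $B_j$, $j\in J$, and the chosen draws do so with probability $\prod_{j\in J}p_j^{k_j}$.

Put $a_j=\min(1,np_j)^s$. Using first~\eqref{eq:type1} and then~\eqref{eq:type2},
\begin{equation}\label{eq:key}
  \sum_kq(k)\exp\bigl((1-s)nH_k\bigr)
  \le\sum_kq(k)^s
  \le\prod_j\sum_{i=0}^na_j^i
  \le\prod_j(n+1)^{2a_j}.
\end{equation}
The last step is clear for $a_j\ge1/2$. For $a_j<1/2$ it follows from $1/(1-a_j)\le1+2a_j\le\exp(2a_j)$ and $n\ge2$. The left side of~\eqref{eq:count} is therefore at most $2n^s\log(n+1)\sum_jp_j^s$.

Finally, $p_j\le A\exp\bigl(-\alpha\operatorname{dist}(0,B_j)^2\bigr)$ by Markov's inequality. Summing coordinate by coordinate,
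\[
  \sum_jp_j^s\le A^s\Bigl(2\sum_{i=0}^\infty\exp(-s\alpha h^2i^2)\Bigr)^m
  \le A^s\Bigl(2+\frac1h\sqrt{\frac{\pi}{s\alpha}}\Bigr)^m,
\]
which is at most a constant times $\max(1,\varepsilon^{-m})$.
\end{proof}

We now turn to the tree. The following conditions are imposed on every kernel $\mu=P_t(\,\cdot\mid y)$, with positive constants $\alpha$, $A$ and $c_*$ that do not depend on $t$ or~$y$:
\begin{gather}
  \int\exp(\alpha|x|^2)\,\mu(\mathrm dx)\le A,\tag{Mom}\label{eq:Mom}\\
  c_*\,w_r(\mu,\nu)^2\le H(\nu\mid\mu)\quad\text{for all probability measures }\nu.\tag{TE}\label{eq:TE}
\end{gather}
The transport--entropy inequality~\eqref{eq:TE} is the hypothesis $T_r(2c_*)$ of \citet{BGV}. It fixes the range of the concentration constant.

\begin{theorem}[Concentration of the random tree]\label{thm:main}
Assume \eqref{eq:Lip}, \eqref{eq:Mom} and~\eqref{eq:TE}. Let $0<c<c_*$ and $m_t'>m_t$. There is $n_0$, depending only on $c$, $c_*$, $\alpha$, $A$ and the pairs $(m_t,m_t')$, such that for all $e_1,\dots,e_T>0$ and all branching numbers satisfying~\eqref{eq:second},
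\begin{equation}\label{eq:main}
  \PP\Bigl(\nd_r(P,\tilde P)>\sum_{t=1}^Te_tK_t\Bigr)\le\exp\Bigl(-c\min_{t}n_te_t^2\Bigr).
\end{equation}
In particular, \eqref{eq:PP} holds if also $n_t\ge\log(1/\eta)/(c\,e_t^2)$ for all~$t$, and hence under~\eqref{eq:first}.
\end{theorem}

\begin{proof}
Put $\gamma_t=(m_t+2)/(m_t'+2)<1$. Fix $s\in(0,1)$ so small that $c<(1-s)^3c_*$ and $s+\gamma_t<1$ for all~$t$. Let $b=(1-s)^2c_*$, so that $bs<b-c$. Write $L_t=n_te_t^2$, and $U_v=(\mathcal E_v/e_t)^2$ for $v\in V_{t-1}$.

\emph{One node.} Let $v\in V_{t-1}$ and condition on~$y_v$. Apply Proposition~\ref{prop:count} to $\mu_v$ with $\varepsilon=e_t$, and write $H_v=H(\nu\mid\mu_v)$. The triangle inequality, \eqref{eq:TE} and the convexity of the square give
\[
  \mathcal E_v^2\le\Bigl(se_t+\sqrt{H_v/c_*}\Bigr)^2\le se_t^2+\frac{H_v}{(1-s)c_*},
  \qquad\text{so}\qquad
  bL_tU_v\le bsL_t+(1-s)n_tH_v .
\]
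For $n_0\ge2$, condition~\eqref{eq:second} yields $\max(1,e_t^{-m_t})\le e_t^2\max\bigl(1,e_t^{-(m_t+2)}\bigr)\le e_t^2\,n_t^{\gamma_t}$. The bound~\eqref{eq:count} does not depend on $y_v$, so
\[
  \log\E\exp(bL_tU_v)\le\bigl(bs+C\,n_t^{s+\gamma_t-1}\log(n_t+1)\bigr)L_t .
\]
The bracket tends to $bs<b-c$ as $n_t\to\infty$. For $n_0$ large enough we thus have
\begin{equation}\label{eq:node}
  \E\exp(bL_tU_v)\le\exp\bigl((b-c)L_t\bigr)\qquad\text{for all $t$ and all }v\in V_{t-1}.
\end{equation}

\emph{The whole tree.} Let $L=\min_tL_t$. As $x\mapsto x^{L/L_t}$ is concave, \eqref{eq:node} also holds with $L$ in place of~$L_t$. Put $\delta=\sum_te_tK_t$ and
\[
  U\coloneqq\sum_{t=1}^T\sum_{v\in V_{t-1}}\frac{e_tK_t}{\delta\,N_{t-1}}\,U_v .
\]
This is a convex combination with deterministic weights, so $\E\exp(bLU)\le\exp\bigl((b-c)L\bigr)$ by convexity of the exponential. Since $r\le2$, Proposition~\ref{prop:average} and Jensen's inequality give
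\[
  \frac{\nd_r(P,\tilde P)}\delta\le\sum_{t=1}^T\frac{e_tK_t}\delta\Bigl(\frac1{N_{t-1}}\sum_{v\in V_{t-1}}U_v\Bigr)^{1/2}\le\sqrt U .
\]
By Markov's inequality, $\PP\bigl(\nd_r(P,\tilde P)>\delta\bigr)\le\PP(U>1)\le\exp(-cL)$, which is~\eqref{eq:main}.
\end{proof}

For $T=1$, Theorem~\ref{thm:main} is the concentration theorem of Bolley, Guillin and Villani for $r\in[1,2)$, with their constant in the exponent and their power of $e_1$ in the threshold.

\subsection{The concentration constant}\label{sec:constant}
We check that~\eqref{eq:TE} holds whenever the kernels have a concentration constant. Deriving a transport inequality from the deviations of empirical measures is an idea of \citet{GozlanLeonard} and \citet{Gozlan}. We use Young's inequality
\begin{equation}\label{eq:Young}
  af\le\varphi(f)+\exp(a)-1,\qquad a\in\R,\ f\ge0,
\end{equation}
where $\varphi(f)=f\log f-f+1$. If $f=\mathrm d\nu/\mathrm d\mu$, then $\int\varphi(f)\,\mathrm d\mu=H(\nu\mid\mu)$.

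\begin{proposition}[Necessity of the transport--entropy inequality]\label{prop:nec}
Let $\tilde\mu_n$ be the empirical measure of $n$ independent draws from~$\mu$, and let $\varepsilon,\theta>0$. If $\PP\bigl(w_r(\mu,\tilde\mu_n)>\varepsilon\bigr)\le\exp(-n\theta)$ for all large~$n$, then $H(\nu\mid\mu)\ge\theta$ whenever $w_r(\mu,\nu)>\varepsilon$. In particular, if this tail bound holds with $\theta=c\,\varepsilon^2$ for every $\varepsilon>0$, then $\mu$ satisfies~\eqref{eq:TE} with $c_*=c$.
\end{proposition}

\begin{proof}
We may assume $H(\nu\mid\mu)<\infty$. Let $G_n$ be the set of samples with $w_r(\mu,\tilde\mu_n)>\varepsilon$. The empirical measures of draws from $\nu$ converge weakly to $\nu$ almost surely, and $w_r(\mu,\cdot)$ is weakly lower semicontinuous \citep[Chapter~6]{Villani}. Hence $\nu^{\otimes n}(G_n)\to1$. Integrating~\eqref{eq:Young} against $\mu^{\otimes n}$, with $f=\mathrm d\nu^{\otimes n}/\mathrm d\mu^{\otimes n}$ and $a=n\theta\,\mathbf 1_{G_n}$, gives $n\theta\,\nu^{\otimes n}(G_n)\le nH(\nu\mid\mu)+1$ for large~$n$. Divide by $n$ and let $n\to\infty$. For the last claim let $\varepsilon\uparrow w_r(\mu,\nu)$.
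\end{proof}

Suppose, then, that the kernels obey the tail bound of \citet[Theorem~2.1]{PP} for all $c$ below some number $c_*$, for instance below $\alpha$ as stated there. Letting $c\uparrow c_*$ shows that~\eqref{eq:TE} holds with this $c_*$. Theorem~\ref{thm:main} then gives their Theorem~2.2 for the same range of~$c$.

\begin{remark}[A Gaussian moment does not suffice]\label{rem:counter}
Let $T=1$ and $P=\mu=\frac12(\delta_0+\delta_1)$, which has a Gaussian moment for every~$\alpha$. For $0<u\le1/2$, the measure $\nu=(\frac12-u)\delta_0+(\frac12+u)\delta_1$ has $w_r(\mu,\nu)=u^{1/r}$ and $H(\nu\mid\mu)\le\int f(f-1)\,\mathrm d\mu=4u^2$. Letting $u\downarrow\varepsilon^r$ in Proposition~\ref{prop:nec}, every valid rate satisfies
\begin{equation}\label{eq:rate}
  \theta\le4\varepsilon^{2r}\qquad\text{if }\varepsilon^r<1/2 .
\end{equation}
On the other hand, \eqref{eq:first}--\eqref{eq:PP} with $e_1=\varepsilon$ and $\eta=\exp(-c\,n_1\varepsilon^2)$ assert the rate $\theta=c\,\varepsilon^2$. For $r>1$ and small $\varepsilon$ this is impossible, whatever $c>0$ is. For $r=1$ it forces $c\le4$, so not every $c<\alpha$ is admissible.
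\end{remark}

\subsection{Gaussian moments alone}\label{sec:moment}
Bounds of the following kind are due to \citet{DGW} for $r=1$ and to \citet{BolleyVillani} in general. We include a proof for completeness.

\begin{proposition}[From moments to entropy]\label{prop:moment}
If $\mu$ satisfies~\eqref{eq:Mom}, there is $C_0=C_0(r,\alpha,A)$ such that
\[
  w_r(\mu,\nu)^2\le C_0\max\bigl(H,H^{1/r}\bigr),\qquad H=H(\nu\mid\mu),
\]
for all~$\nu$. For $r=1$, therefore, \eqref{eq:TE} follows from~\eqref{eq:Mom} with $c_*=1/C_0$.
\end{proposition}

\begin{proof}
Assume $0<H<\infty$ and let $f=\mathrm d\nu/\mathrm d\mu$. If $H\ge1$, take $a=\alpha|x|^2$ in~\eqref{eq:Young} to get $\alpha\int|x|^2\,\mathrm d\nu\le H+A$. Then
\[
  w_r(\mu,\nu)^2\le2\int|x|^2\,\mathrm d(\mu+\nu)\le\frac{2(1+2A)}\alpha\,H .
\]
If $H<1$, use the consequence $a(f-1)\le\varphi(f)+a^2\exp|a|$ of~\eqref{eq:Young} with $a=\sqrt H\,|x|^r\sign(f-1)$. This gives
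\[
  \int|x|^r|f-1|\,\mathrm d\mu\le\sqrt H\Bigl(1+\int|x|^{2r}\exp(|x|^r)\,\mathrm d\mu\Bigr),
\]
and \eqref{eq:Mom} bounds the bracket because $r<2$. Any coupling that leaves the common mass of $\mu$ and $\nu$ in place shows $w_r(\mu,\nu)^r\le2^{r-1}\int|x|^r|f-1|\,\mathrm d\mu$, and the claim follows.
\end{proof}

Without~\eqref{eq:TE}, the theorem survives with $e_t^{2r}$ in place of $e_t^2$ for small tolerances. By~\eqref{eq:rate}, this power cannot be lowered in the tail bound.

\begin{corollary}[Concentration under the moment condition]\label{cor:moment}
Assume only \eqref{eq:Lip} and~\eqref{eq:Mom}. Let $m_t'>m_t$ and $\psi(\varepsilon)=\min(\varepsilon^2,\varepsilon^{2r})$. There are $c>0$ and $n_0$ such that, for all $e_t>0$ and $n_t\ge n_0\max\bigl(1,e_t^{-(m_t'+2r)}\bigr)$,
\[
  \PP\Bigl(\nd_r(P,\tilde P)>\sum_{t=1}^Te_tK_t\Bigr)\le\exp\Bigl(-c\min_tn_t\psi(e_t)\Bigr).
\]
\end{corollary}

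\begin{proof}
We follow the proof of Theorem~\ref{thm:main} with $L_t=n_t\psi(e_t)$ and $\gamma_t=(m_t+2r)/(m_t'+2r)$. Fix $s\in(0,1)$ with $2s^2+2C_0s\le1/3$ and $s+\gamma_t<1$ for all~$t$. Distinguishing $H\le\tau^r$ from $H>\tau^r$ shows $\max(H,H^{1/r})\le\tau+\max(1,\tau^{1-r})H$ for $\tau>0$. With $\tau=se_t^2$, the triangle inequality and Proposition~\ref{prop:moment} give
\[
  U_v\le2s^2+2C_0s+2C_0s^{1-r}H_v/\psi(e_t).
\]
For $b=(1-s)s^{r-1}/(2C_0)$ this implies $bL_tU_v\le bL_t/3+(1-s)n_tH_v$. Since $\max(1,e_t^{-m_t})\le\psi(e_t)\,n_t^{\gamma_t}$, the bound~\eqref{eq:count} yields~\eqref{eq:node} with $c=b/2$ once $n_0$ is large. The second half of the proof is unchanged.
\end{proof}

\section{Conclusion}
The tail bound of Pflug and Pichler follows from a stage-wise coupling, the multinomial estimate~\eqref{eq:key} and Jensen's inequality. The argument needs no truncation, no covering of a space of measures or functions, no tensorization, and no separate estimate of the mean error. It shows that a whole tree obeys the same bound as a single node at its weakest stage, so $\log N_{t-1}+\log(T/\eta)$ may be replaced by $\log(1/\eta)$.

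The dimension still enters through condition~\eqref{eq:second}, which has to be included in any count of scenarios. We have kept the exponent $m_t'+2$ of the original statement and do not claim that it is optimal.

\end{document}
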